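\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Limits to phylogenetic dimensional reduction]
{Limits to linear dimensional reduction for the general Markov model on phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sumner showed that quadratically many linear combinations of site pattern counts retain the splits of a tree under the general Markov model.
We prove three lower bounds on how much further such a reduction can go, for binary trees with $L\geq4$ taxa, $k\geq2$ states, a positive root distribution, and invertible, non-permutation Markov matrices.
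First, among reductions that are invariant under Markov matrices at the leaves and always identify the tree, the least dimension is exactly $\lfloor L/2\rfloor(k-1)^2$ below that of Sumner's reduction.
Second, every linear reduction that identifies the tree at all these parameter values has dimension at least $\max\{1,\binom{k-1}{2}\}(L-3)$, which is optimal up to an absolute constant factor.
Third, every reduction of dimension $d$ needs at least $4L(L-3)/(k^2d)$ sites to separate, by their standard errors, all pairs of Jukes--Cantor caterpillars with edge lengths in a fixed range.
For fixed $k$, the order $L^2/d$ is attained for all $d$ between a constant multiple of $L\log L$ and $L^2$.
\end{abstract}
\maketitle

\section{Introduction}

A phylogenetic method takes an alignment of molecular sequences and returns an estimate of the tree that relates them.
If sites evolve independently under a common Markov process, the alignment is summarised by the number of times each site pattern occurs.
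With $L$ taxa and $k$ states there are $k^L$ patterns, so methods intended for large trees usually work with a much smaller summary.
General background can be found in \cite{semple}.

The algebraic structure of the model suggests which summaries to use.
Under the general Markov model, the splits of the tree are visible in the ranks of the ``flattenings'' of the pattern distribution \cite{allman,eriksson}, but each flattening has $k^L$ entries.
Sumner \cite{sumner} used the action of Markov matrices at the leaves to extract ``sub-flattenings'', which satisfy similar rank conditions and have only quadratically many entries.
Each entry is a fixed linear combination of pattern counts.
In the simulations of \cite{stevenson}, sub-flattenings performed comparably to flattenings.

A tree has only $L-3$ internal edges, so it is natural to ask whether quadratically many statistics are needed.
The closest lower bounds that we know concern individual distances between taxa.
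The theory of ``lassos'' studies which distances determine a given tree \cite{dress}, and order $L\log L$ distances are necessary and sufficient for binary trees when they may be chosen adaptively \cite{king,devroye}.
These results do not constrain general linear combinations of pattern counts, which may involve all taxa at once.
Counting parameters does not give a lower bound either, since only the topology is to be recovered.

In this paper we answer the question in three senses.
If the reduction must be invariant under Markov matrices at the leaves, as Sumner's is, we find the exact minimum dimension, and it differs from his only in lower order terms (Theorem~\ref{thm:inv}).
If any linear reduction is allowed, the dimension needed to identify the tree at all non-degenerate parameter values has order $k^2L$, uniformly in $k$ and $L$ (Theorem~\ref{thm:dim}).
Here the upper bound is a standard projection argument, and our contribution is the lower bound.
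Finally, going below quadratic dimension has a statistical cost.
On a class of Jukes--Cantor caterpillars whose trees the sub-flattenings separate with a bounded number of sites, every reduction of dimension $d$ needs order $L^2/d$ sites for fixed $k$ (Theorem~\ref{thm:length}).
Separation is measured by standard errors, and the order is sharp from $d$ of order $L\log L$ up to $d=L^2$.

We fix definitions in \S\ref{sec:background} and present the three theorems in \S\ref{sec:limits}.
Their scope is discussed in \S\ref{sec:discuss}, and the two longer proofs are in the appendices.

\section{Background}
\label{sec:background}

Let $[L]=\{1,\ldots,L\}$ be the set of taxa, with $L\geq4$, and let $\kappa$ be a state space of size $k\geq2$.
A phylogenetic model consists of a binary tree $\T$ with leaf set $[L]$, a distribution $\pi$ at an internal vertex chosen as root, and a Markov matrix $M_e$ with unit column sums on each edge.
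It produces a pattern distribution $P=(p_{i_1\ldots i_L})\in(\R^k)^{\otimes L}$.
Trees are always compared as unrooted, leaf-labelled trees.

\begin{mydef}
A model, or its distribution, is \emph{admissible} if $\pi$ has no zero entries and each $M_e$ is invertible and is not a permutation matrix.
\end{mydef}

This is the class called generic in \cite{sumner}, with permutation matrices removed.
Some such exclusion is needed, because a permutation matrix on an internal edge erases the corresponding split.

Admissibility is also the hypothesis of the log-det theorem \cite{steel}, which we use in the following form.
Let $P_{ab}$ be the $k\times k$ joint distribution at taxa $a$ and $b$, and put $\delta_{ab}=-\log|\det P_{ab}|$.
If $P$ is admissible and its tree induces the quartet $ab|ce$, then
\begin{equation}
\label{eq:logdet}
\delta_{ab}+\delta_{ce}<\delta_{ac}+\delta_{be}=\delta_{ae}+\delta_{bc}.
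\end{equation}

A \emph{statistic} is a function $\varphi:\kappa^L\to\R$.
It acts linearly on tensors by
\[
\varphi(P)=\sum_{i_1,\ldots,i_L}\varphi(i_1,\ldots,i_L)\,p_{i_1\ldots i_L}.
\]
For a distribution $P$, this is the mean of $\varphi$, and we write $\sigma_P(\varphi)$ for its standard deviation.
Averaging $\varphi$ over $N$ independent sites gives a linear combination of pattern counts with mean $\varphi(P)$ and standard error $\sigma_P(\varphi)/\sqrt N$.

\begin{mydef}
A \emph{reduction} is a linear space $W$ of statistics containing the constants.
It \emph{identifies trees} if any two admissible distributions $P,Q$ with $\varphi(P)=\varphi(Q)$ for all $\varphi\in W$ arise on the same tree.
It is \emph{invariant} if, for each $\varphi\in W$ and all invertible Markov matrices $M_1,\ldots,M_L$, the statistic $P\mapsto\varphi(M_1\otimes\cdots\otimes M_L\cdot P)$ is again in $W$.
\end{mydef}

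Invariance says that the reduced data obey their own linear transformation rule under further evolution at the leaves, as the sub-flattenings do \cite[Corollary~1]{sumner}.
The entries of the sub-flattening for a split $A|B$ span the functions that depend on at most one taxon from each side.
Taken over all splits, they span the invariant reduction $W_2$ generated by functions of at most two taxa, with
\[
\dim W_2=1+L(k-1)+\binom L2(k-1)^2.
\]
By \eqref{eq:logdet}, $W_2$ identifies trees.

Several of our examples are \emph{Jukes--Cantor} models.
These have uniform $\pi$ and edge matrices $M(\lambda_e)$, where $0<\lambda_e<1$ and
\[
M(\lambda)_{ij}=\tfrac1k+\lambda\left(\one[i=j]-\tfrac1k\right).
\]
Note that $M(\lambda)M(\lambda')=M(\lambda\lambda')$.
The \emph{caterpillar} with leaf order $a_1,\ldots,a_L$ is the binary tree whose internal edges cut off the sets $\{a_1,\ldots,a_j\}$ for $2\leq j\leq L-2$.

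\section{Limits to dimensional reduction}
\label{sec:limits}

We begin by listing the invariant reductions.
Write the functions on $\kappa$ as $\R\one\oplus H$, where $H$ consists of those with sum zero.
For $S\subseteq[L]$, let $H_S$ be the tensor product with factor $H$ at the taxa in $S$ and factor $\R\one$ elsewhere.
It has dimension $(k-1)^{|S|}$, and $\bigoplus_{S'\subseteq S}H_{S'}$ is the space of all functions of the taxa in $S$.

\begin{lem}
\label{lem:complex}
The invariant reductions are exactly the spaces $W_\Delta=\bigoplus_{S\in\Delta}H_S$, where $\Delta$ is a non-empty family of subsets of $[L]$ closed under taking subsets.
\end{lem}

\begin{proof}
The space $W_\Delta$ records the marginal distributions on the sets in $\Delta$, so it is invariant.

Conversely, let $W$ be invariant.
Markov matrices act on functions by their transposes.
The transposes of invertible Markov matrices contain an open subset of the affine space $\{A:A\one=\one\}$, so they span the algebra $\mathcal A=\{A:A\one\in\R\one\}$.
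Hence $W$ is stable under $\mathcal A$ acting on any one tensor factor.

This algebra contains both projections of $\R\one\oplus H$, so $W=\bigoplus_S(W\cap H_S)$.
It contains every linear map $H\to H$, extended by zero, so each $W\cap H_S$ is either zero or $H_S$.
It also contains every linear map $H\to\R\one$, so $H_S\subseteq W$ implies $H_{S\setminus\{a\}}\subseteq W$.
\end{proof}

To see what can be removed from $W_2$, take four taxa and discard the marginals on $\{1,2\}$ and $\{3,4\}$.
Two of the three sums in \eqref{eq:logdet} are still known.
If they differ, the smaller one gives the quartet.
If they agree, the quartet is $12|34$.
Our first theorem says that this is the only kind of saving available.

\begin{thm}
\label{thm:inv}
An invariant reduction $W_\Delta$ identifies trees if and only if the pairs of taxa missing from $\Delta$ are mutually disjoint.
The least dimension of an invariant reduction that identifies trees is therefore
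\[
\dim W_2-\lfloor L/2\rfloor(k-1)^2.
\]
\end{thm}

\begin{proof}
If the missing pairs are disjoint, then for any four taxa they affect at most one of the sums in \eqref{eq:logdet}.
As in the example, every quartet is determined, and hence so is the tree.

Suppose instead that $\{a,b\}$ and $\{b,c\}$ are distinct missing pairs.
Take a Jukes--Cantor model on $[L]\setminus\{b\}$ in which $a$ and $c$ have a common neighbour and every edge has $\lambda=1/4$.
Divide the pendant edge of $a$ into two edges with $\lambda=1/2$, and attach $b$ to the new vertex with $\lambda=1/2$.
Form a second model by doing this at $c$ instead.
The two trees differ, but the models have the same marginal on $[L]\setminus\{b\}$ and the same marginal on $[L]\setminus\{a,c\}$.
Every member of $\Delta$ lies in one of these two sets, so $W_\Delta$ does not identify trees.

An identifying family thus contains the empty set, all singletons, and all but at most $\lfloor L/2\rfloor$ pairs.
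Removing $\lfloor L/2\rfloor$ disjoint pairs from the family defining $W_2$ attains this bound.
\end{proof}

For DNA on $100$ taxa, for instance, the dimension can be lowered from $44851$ to $44401$ and no further.

Without invariance there is no list of candidates to inspect, and much smaller reductions exist.
Nevertheless, each internal edge costs order $k^2$ statistics.

\begin{thm}
\label{thm:dim}
Every reduction $W$ that identifies trees satisfies
\[
\dim W\geq\max\left\{1,\binom{k-1}{2}\right\}(L-3).
\]
Some reduction of dimension at most $4k(k-1)L$ identifies trees.
\end{thm}

\begin{proof}
The lower bound is proved in Appendix~\ref{app:dim}.

The upper bound is the usual generic projection argument (see \cite{gesmundo} for related statements).
A model has $n=k-1+(2L-3)k(k-1)$ parameters.
The differences $P-Q$ of admissible distributions on different trees therefore form a semialgebraic set $Z$ of dimension at most $2n$, and $0\notin Z$ by \eqref{eq:logdet}.
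Put $m=2n+1$.
The tuples $(z,\varphi_1,\ldots,\varphi_m)$ with $z\in Z$ and all $\varphi_j(z)=0$ form a semialgebraic set of dimension at most $2n+m(k^L-1)<mk^L$.
Hence almost every choice of $\varphi_1,\ldots,\varphi_m$ has no common zero in $Z$.
Adjoining the constants gives dimension at most $2n+2\leq4k(k-1)L$.
\end{proof}

The least dimension thus lies between $3(L-3)$ and $48L$ for DNA, and between $171(L-3)$ and $1520L$ for amino acids.
In general, identifying the topology alone takes as many linear statistics as the model has parameters, up to an absolute constant factor.

Theorem~\ref{thm:dim} concerns exact means.
To take account of sampling error, let $\mathcal C_L$ be the class of Jukes--Cantor distributions on caterpillars, in any leaf order, with every $\lambda_e\in[1/32,1/2]$.
These are easy instances: no edge is very long or very short, and every internal vertex is adjacent to a leaf.
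A worst-case lower bound for $\mathcal C_L$ also holds for every larger class.

\begin{mydef}
The \emph{separation length} of a reduction $W$ is
\[
N(W)=\sup_{P,Q}\ \inf_{\varphi}\left(\frac{\sigma_P(\varphi)+\sigma_Q(\varphi)}{\varphi(P)-\varphi(Q)}\right)^2,
\]
where $P,Q\in\mathcal C_L$ arise on different trees, and $\varphi\in W$ satisfies $\varphi(P)\neq\varphi(Q)$.
An empty infimum is $\infty$.
\end{mydef}

Beyond $N(W)$ sites, any two such models are separated by some statistic in $W$, in the sense that its two intervals of one standard error about the mean are disjoint.
The statistic may be chosen with full knowledge of both models.

\begin{thm}
\label{thm:length}
Every reduction $W$ of dimension $d$ satisfies
\[
N(W)\geq\frac{4L(L-3)}{k^2d}.
\]
Conversely, there is an absolute constant $K$ such that $N(W_2)\leq Kk$ and, for each integer $d$ with $KL\log L\leq d\leq L^2$, some reduction $W\subseteq W_2$ of dimension at most $d$ has $N(W)\leq KkL^2/d$.
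\end{thm}

\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

For fixed $k$, a reduction whose separation length is within a constant factor of that of the sub-flattenings must therefore have dimension at least of order $L^2$.
The lower bound has the following consequence for inference.

\begin{cor}
Suppose a procedure receives only estimates of the means $\varphi(P)$, for $\varphi$ in a reduction of dimension $d$.
Suppose it returns the correct tree for each $P\in\mathcal C_L$ whenever every estimate is within $\sigma_P(\varphi)/\sqrt N$ of its target.
Then $N>4L(L-3)/(k^2d)$.
\end{cor}

\begin{proof}
Otherwise, take $P,Q$ from Lemma~\ref{lem:bessel} in Appendix~\ref{app:length}.
The estimates $(\varphi(P)+\varphi(Q))/2$ meet the tolerance for both models, whose trees differ.
\end{proof}

\section{Discussion}
\label{sec:discuss}

The quadratic dimension obtained in \cite{sumner} is forced by either of two requirements: invariance at the leaves, or bounded separation length.
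If both are given up, the dimension can be brought down to order $k^2L$ and no lower.
For fixed $k$, the separation length then grows at least linearly in $L$.

Theorem~\ref{thm:dim} asks for identification at every admissible parameter value, as $W_2$ provides.
The models built in its proof have zero entries on internal edges and may have nearly singular pendant matrices.
We do not know whether the bound persists if a set of parameters of measure zero may be ignored, or if all entries must be positive.
The best constant is also open, since the ratio of our two bounds tends to $8$ as $k$ and $L$ grow.
By contrast, the lower bounds in Theorems~\ref{thm:inv} and~\ref{thm:length} use only positive, well-conditioned Jukes--Cantor models.

Theorem~\ref{thm:length} applies to methods that use the statistics as estimates of their means.
A restriction of this kind is unavoidable, because the exact value of one statistic with rationally independent coefficients encodes all the pattern counts.
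The constant $K$ in our proof is very large.
The construction shows that the order $L^2/d$ is correct, and simulations would be needed to learn whether a similar compression is useful at realistic sizes.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:dim}}
\label{app:dim}

We consider sums of $r$ product tensors and track how the dimension of their image under the reduction grows with $r$.
Such increments are classical in the study of secant varieties \cite{zak}.
If an increment is small, one summand can be altered on a set of taxa while the others compensate exactly.
We turn this alteration into a substitution on an internal edge that the reduction cannot detect.
Doing so for two incompatible splits gives two trees with the same statistics.

Let $d=\dim W$, and let $\Phi:(\R^k)^{\otimes L}\to\R^d$ evaluate a basis of $W$.
Let $\mathcal X$ be the set of tuples $x=(x_1,\ldots,x_L)$ of strictly positive vectors in $\R^k$, and put $[x]=x_1\otimes\cdots\otimes x_L$.
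For $B\subseteq[L]$, let $x*_Bx'$ be the tuple with entries $x'_a$ for $a\in B$ and $x_a$ for $a\notin B$.
In this appendix the states are $0,\ldots,k-1$, and $E_{ts}$ is the matrix whose only non-zero entry is a $1$ in row $t$ and column $s$.

It is convenient to drop the normalisation.
A \emph{weighted model} on a binary tree has positive root weights and, on each edge, an invertible non-negative matrix with at least two non-zero entries in some column.
Its tensor is given by the usual sum over states at internal vertices.

\begin{lem}
\label{lem:weights}
If two weighted models on different trees have tensors with the same image under $\Phi$, then $W$ does not identify trees.
\end{lem}

\begin{proof}
Work from the leaves towards the root.
Divide each column of an edge matrix by its sum, and multiply the corresponding row of the parent edge matrix, or the corresponding root weight, by that sum.
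This preserves the tensor, invertibility, and all zero patterns.
Each tensor is therefore a positive multiple of an admissible distribution on its tree.
The two multiples agree because $W$ contains the constants.
\end{proof}

We say that $B_1,B_2\subseteq[L]$ \emph{cross} if the four \emph{blocks} $B_1\cap B_2$, $B_1\setminus B_2$, $B_2\setminus B_1$ and $[L]\setminus(B_1\cup B_2)$ are non-empty.
No tree has both of the corresponding splits.

\begin{lem}
\label{lem:collision}
Let $1\leq r\leq k-2$, and let $B_1,B_2$ cross.
Suppose $x^0,x^1,x^2\in\mathcal X$ and $y^{i,1},\ldots,y^{i,r-1}\in\mathcal X$, for $i=1,2$, satisfy the following.
\begin{itemize}
\item[(a)] For each $i$ and each taxon $a$, the vectors $x^0_a,x^1_a,x^2_a,y^{i,1}_a,\ldots,y^{i,r-1}_a$ are linearly independent.
\item[(b)] The vector $\Phi\big([x^0*_{B_i}x^i]+\sum_h[y^{i,h}]\big)$ is the same for $i=1$ and $i=2$.
\end{itemize}
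Then $W$ does not identify trees.
\end{lem}

\begin{proof}
At each taxon $a$, a generic choice of $k-r-2$ positive vectors completes both lists in (a) to bases.
Use the $i$th basis, in order, as the columns of the pendant matrix at $a$ in model $i$.
The pendant matrices of the two models then differ only in the columns $y^{i,h}_a$.
Call the states indexing these columns the $y$-states.

Fix a rooted binary tree on each block.
Form $\T_i$ from a central edge by joining the two blocks inside $B_i$ to one end and the other two blocks to the other end.
Take the latter end as the root, with all root weights equal to $1$.
The trees $\T_1$ and $\T_2$ differ because $B_1$ and $B_2$ cross.

On the central edge of $\T_i$ put the matrix $I+E_{i0}$.
Its off-diagonal entry sends state $i$ into the blocks inside $B_i$ and state $0$ into the others.
For each block, this leaves a \emph{free} state in $\{0,1,2\}$ that is sent in neither model:
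\[
\begin{array}{l|cccc}
\text{block}&B_1\cap B_2&B_1\setminus B_2&B_2\setminus B_1&[L]\setminus(B_1\cup B_2)\\\hline
\text{model }1&1&1&0&0\\
\text{model }2&2&0&2&0\\
\text{free state}&0&2&1&1
\end{array}
\]
For a block with free state $s$, fix $t\in\{0,1,2\}\setminus\{s\}$.
In both models, put $I+E_{ts}$ on every non-pendant edge that lies in the block or joins it to the central edge.
We now have two weighted models.

Expand the tensor of model $i$ over the entries of its central matrix.
The diagonal entries at the $y$-states contribute $\sum_h[y^{i,h}]$, since these states never change on internal edges.
The other diagonal entries contribute a tensor that does not depend on $i$, since all four blocks receive the same state and no $y$-state is reached.
The off-diagonal entry sends into each block a state that is not free there.
That state persists down to the pendant edges, so the contribution is $[x^0*_{B_i}x^i]$.

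By (b), the two tensors have the same image, and Lemma~\ref{lem:weights} applies.
\end{proof}

Define $F_r:\mathcal X^r\to\R^d$ by $F_r(z^1,\ldots,z^r)=\sum_h\Phi[z^h]$.
Let $\rho_r\leq d$ be the largest rank of its Jacobian, with $\rho_0=0$.

\begin{lem}
\label{lem:increment}
If $W$ identifies trees and $1\leq r\leq k-2$, then
\[
\rho_r-\rho_{r-1}\geq(k-r-1)(L-3).
\]
\end{lem}

\begin{proof}
Suppose the inequality fails.
We construct the data of Lemma~\ref{lem:collision}.

\smallskip
\emph{Step 1: a base point.}
Write the argument of $F_r$ as $(y,x)$, with $y=(y^1,\ldots,y^{r-1})$ and $x\in\mathcal X$.
For $B\subseteq[L]$, let $J_B$ be the Jacobian with respect to $y$ and the vectors $x_a$ with $a\in B$.
Choose $(y,x)$ so that every $J_B$ has its largest possible rank and every space
\[
Y_a=\operatorname{span}(x_a,y^1_a,\ldots,y^{r-1}_a)
\]
has dimension $r$.
This only requires avoiding the zeros of finitely many non-zero polynomials.

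At this point put $f(B)=\operatorname{rank}J_B-\rho_{r-1}$.
Then $f$ is non-decreasing, $f(\emptyset)=0$, and $f([L])=\rho_r-\rho_{r-1}$.
For $a\in B$, let $U_a(B)\subseteq\R^k$ be the projection of $\ker J_B$ onto the $x_a$ component.
This space can only grow when $B$ grows.
The kernel of the projection is $\ker J_{B\setminus\{a\}}$, so
\begin{equation}
\label{eq:motion}
\dim U_a(B)=k-\big(f(B)-f(B\setminus\{a\})\big).
\end{equation}

\smallskip
\emph{Step 2: two crossing sets.}
Call a non-empty set $B$ \emph{movable} if $\dim U_a(B)\geq r+2$ for every $a\in B$.
A union of movable sets is movable.
Let $S\subseteq[L]$ be maximal among the sets with no movable subset.
By \eqref{eq:motion}, each non-empty subset of $S$ has an element whose removal lowers $f$ by at least $k-r-1$.
Removing elements one at a time gives
\[
(k-r-1)|S|\leq f(S)\leq f([L])<(k-r-1)(L-3).
\]
Hence there are four distinct taxa $g_0,g_1,g_2,g_3$ outside $S$.

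For $j=0,1,2$, maximality gives a movable set $G_j\subseteq S\cup\{g_j\}$, which must contain $g_j$.
The sets $B_1=G_0\cup G_1$ and $B_2=G_0\cup G_2$ are movable.
They cross, because $g_0,g_1,g_2,g_3$ lie in the four different blocks.

\smallskip
\emph{Step 3: exact solutions.}
Choose $w^1\in\ker J_{B_1}$ whose $x_a$ component $u^1_a$ lies outside $Y_a$ for every $a\in B_1$.
This is possible because each condition excludes a proper subspace of the kernel.
For $a\notin B_1$, choose any $u^1_a\notin Y_a$.
The spaces $Y_a+\R u^1_a$ have dimension $r+1$.
We may therefore choose $w^2\in\ker J_{B_2}$ in the same way, with components $u^2_a\notin Y_a+\R u^1_a$ for $a\in B_2$.
For $a\notin B_2$, choose any $u^2_a\notin Y_a+\R u^1_a$.

Hold $x_a$ fixed for $a\notin B_i$.
The resulting restriction of $F_r$ has Jacobian $J_{B_i}$, whose rank is maximal at the base point and hence constant near it.
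By the constant rank theorem, the fibre through the base point is locally a manifold with tangent space $\ker J_{B_i}$.
It therefore contains a smooth curve
\[
t\longmapsto\big(y^{i,1}(t),\ldots,y^{i,r-1}(t),\ (x^i_a(t))_{a\in B_i}\big)
\]
that starts at the base point with velocity $w^i$.
Put $x^i_a(t)=x_a+tu^i_a$ for $a\notin B_i$, and put $x^0=x$.

For small $t>0$ all these vectors are positive.
Condition (b) holds, with common value $F_r(y,x)$.
As $t\to0$, the list
\[
x_a,\quad\frac{x^1_a(t)-x_a}{t},\quad\frac{x^2_a(t)-x_a}{t},\quad y^{i,1}_a(t),\ \ldots,\ y^{i,r-1}_a(t)
\]
tends to the independent list $x_a,u^1_a,u^2_a,y^1_a,\ldots,y^{r-1}_a$.
So (a) also holds for small $t>0$, and Lemma~\ref{lem:collision} gives a contradiction.
\end{proof}

The construction above needs three states.
For two states we use a family of caterpillars whose tensors depend affinely on their parameters.

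\begin{lem}
\label{lem:two}
If $k=2$ and $W$ identifies trees, then $d\geq L-3$.
\end{lem}

\begin{proof}
Fix $x,x'\in\mathcal X$ with $x_a,x'_a$ independent for each $a$, and put $v_A=\Phi[x*_Ax']$.
Given a leaf order $a_1,\ldots,a_L$, let $A_j=\{a_1,\ldots,a_j\}$.
Root the corresponding caterpillar next to $a_L$, with unit root weights.
Give the pendant matrix at $a$ the columns $x_a,x'_a$, and put $I+w_jE_{10}$, with $w_j>0$, on the internal edge cutting off $A_j$.
The state can change at most once along the internal edges, so this weighted model has image
\[
v_\emptyset+v_{[L]}+\sum_{j=2}^{L-2}w_jv_{A_j}.
\]

We choose the order greedily, starting from any $a_1$, so that $v_{A_2},\ldots,v_{A_{L-2}}$ are independent.
Suppose $A=A_{j-1}$ has been chosen, where $2\leq j\leq L-2$, and take distinct $a,b\notin A$.
If neither is a valid choice for $a_j$, then
\[
v_{A\cup\{a\}}-v_{A\cup\{b\}}=\sum_{h=2}^{j-1}c_hv_{A_h}
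\]
for some real $c_h$.
Continue the order once with $a,b$ and once with $b,a$, and identically after that.
The two caterpillars differ, because $A\cup\{a\}$ and $A\cup\{b\}$ cross.
Set $w_j=\varepsilon$ in both, set $w_h=1+\varepsilon c_h$ for $h<j$ in the second, and set every other weight to $1$.
For small $\varepsilon>0$ these are weighted models with equal images, contrary to Lemma~\ref{lem:weights}.
\end{proof}

The lower bound in Theorem~\ref{thm:dim} now follows in two cases:
\begin{itemize}
\item[(i)] for $k=2$, it is Lemma~\ref{lem:two};
\item[(ii)] for $k\geq3$, summing Lemma~\ref{lem:increment} over $r=1,\ldots,k-2$ gives $d\geq\rho_{k-2}\geq\binom{k-1}{2}(L-3)$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:length}}
\label{app:length}

For the lower bound we construct $L(L-3)$ pairs of trees whose differences satisfy a Bessel inequality.
Inequalities of this kind are the standard tool for statistical query lower bounds \cite{blum}.
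The difficulty here is that the variance of a statistic depends on the unknown tree.
We deal with this by moving only one leaf of a fixed reference tree, so that all variances are comparable to those of a single distribution.

\begin{lem}
\label{lem:bessel}
For every reduction $W$ of dimension $d$, there are $P,Q\in\mathcal C_L$ on different trees such that, for all $\varphi\in W$,
\[
|\varphi(P)-\varphi(Q)|\leq k\sqrt{\frac{d}{L(L-3)}}\ \min\{\sigma_P(\varphi),\sigma_Q(\varphi)\}.
\]
\end{lem}

\begin{proof}
Let $s_1,t_1,s_2,t_2,\ldots,t_{L-1},s_L$ be a stationary Markov chain with matrix $M=M(1/2)$.
Given the chain, draw the leaf states $i_a$ independently, each from $s_a$ through $M$.
Write $\mu$ for the joint law and $\E$ for its expectation.

Let $a\in[L]$, and let $j$ be an element of $[L]\setminus\{a\}$ other than its smallest and largest.
There are $L(L-3)$ such pairs $(a,j)$.
Define $P_{aj}$ by drawing $i_a$ instead from $t_j$ through $M(1/2)$, and define $Q_{aj}$ by drawing it from $t_{j-1}$ through $M(1/8)$.
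Delete any unlabelled leaf and suppress vertices of degree two.
We obtain caterpillars with $a$ placed just after $j$ and just before $j$, respectively.
They differ, since other taxa lie on both sides of this pair.
Every edge has $\lambda=2^{-m}$ with $1\leq m\leq5$, so both distributions belong to $\mathcal C_L$.

For $\ell\in\kappa$, put
\begin{align*}
\xi_j(\ell)&=\big(\one[t_j=\ell]-\tfrac1k\big)-\tfrac14\big(\one[t_{j-1}=\ell]-\tfrac1k\big)\\
&=\one[t_j=\ell]-\E\big(\one[t_j=\ell]\mid t_1,\ldots,t_{j-1}\big).
\end{align*}
For fixed $\ell$ these are martingale differences, so they are orthogonal for different $j$.
Also $\sum_\ell\xi_j(\ell)=0$ and $\sum_\ell\E\,\xi_j(\ell)^2\leq1$.
Given the chain, the probabilities of $i_a=\ell$ in the two models differ by $\xi_j(\ell)/2$.
Hence
\[
\varphi(P_{aj})-\varphi(Q_{aj})=\E(\varphi\,g_{aj}),\qquad\text{where }\ g_{aj}=\frac{\xi_j(i_a)}{2M_{i_as_a}}.
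\]

Given the chain, each $g_{aj}$ has mean zero and the leaves are independent.
So $g_{aj}$ and $g_{a'j'}$ are orthogonal whenever $a\neq a'$.
Every entry of $M$ is at least $1/(2k)$, so for fixed $a$ and real $c_j$ we have
\[
\E\Big(\sum_jc_jg_{aj}\Big)^2
=\E\sum_\ell\frac{\big(\sum_jc_j\xi_j(\ell)\big)^2}{4M_{\ell s_a}}
\leq\frac k2\sum_jc_j^2.
\]
The map $(c_{aj})\mapsto\sum c_{aj}g_{aj}$ into $L^2(\mu)$ thus has squared norm at most $k/2$.
The same is true of its adjoint, which gives
\begin{equation}
\label{eq:bessel}
\sum_{a,j}\big(\varphi(P_{aj})-\varphi(Q_{aj})\big)^2\leq\frac k2\,\E\,\varphi^2.
\end{equation}

Sum \eqref{eq:bessel} over an $L^2(\mu)$-orthonormal basis of the mean-zero statistics in $W$.
Some pair $(a,j)$ contributes at most $kd/(2L(L-3))$ to the total.
For the corresponding $P,Q$, the Cauchy--Schwarz inequality gives
\[
\big(\varphi(P)-\varphi(Q)\big)^2\leq\frac{kd}{2L(L-3)}\,\sigma_\mu(\varphi)^2\qquad\text{for all }\varphi\in W.
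\]
Finally, $P$ and $Q$ give each pattern at least $1/(2k)$ times its probability under $\mu$.
Since a variance is the least mean squared deviation from a constant, $\sigma_\mu(\varphi)^2\leq2k\min\{\sigma_P(\varphi)^2,\sigma_Q(\varphi)^2\}$.
The lemma follows.
\end{proof}

For the upper bounds, fix a function on $\kappa$ with mean $0$ and variance $1$ under the uniform distribution, and let $X_a$ be its value at taxon $a$.
Then $X_a^2\leq k$.
For $P\in\mathcal C_L$, the mean $C_{ab}$ of $X_aX_b$ is the product of the $\lambda_e$ along the path from $a$ to $b$, with $C_{aa}=1$.
A caterpillar has at most four leaves at any given distance from $a$, so
\begin{equation}
\label{eq:rows}
\sum_{b\neq a}C_{ab}\leq4\sum_{m\geq2}2^{-m}=2.
\end{equation}
In particular, the symmetric matrix $C$ has operator norm at most $3$.
The next lemma is a simple case of the short quartet principle of \cite{erdos}.

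\begin{lem}
\label{lem:gap}
Let $P,Q\in\mathcal C_L$ arise on different trees, with matrices $C,C'$.
Then $|C_{ab}-C'_{ab}|\geq\gamma:=2^{-33}$ for some $a\neq b$.
\end{lem}

\begin{proof}
Number the taxa in a leaf order for the tree of $P$.
The quartets $\{j,j+1\}|\{j+2,j+3\}$ determine this tree, because each in turn forces $j+3$ to attach to the pendant edge of $j+2$.
So one of them, say $ab|ce$, is not induced by the tree of $Q$, and hence $C'_{ab}C'_{ce}-C'_{ac}C'_{be}\leq0$.
Consecutive taxa are at most three edges apart in the tree of $P$, so
\[
C_{ab}C_{ce}-C_{ac}C_{be}\geq\tfrac34C_{ab}C_{ce}\geq\tfrac34\cdot32^{-6}>4\gamma.
\]
All entries lie in $[0,1]$, so one of the four entries involved differs by at least $\gamma$ between $C$ and $C'$.
\end{proof}

We now compress the pair statistics with a subsampled Hadamard matrix.
This is a familiar device in compressed sensing; see \cite{dasarathy} for related sketches of covariance matrices.

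\begin{lem}
\label{lem:sketch}
Let $\eta=\gamma/8$, and let $p$ be an integer with $4\eta^{-2}\log L\leq p\leq L$.
Some reduction $W\subseteq W_2$ of dimension at most $pL+1$ has $N(W)\leq96kL/(\gamma^2p)$.
\end{lem}

\begin{proof}
Let $\Omega$ be a Hadamard matrix whose order $L'$ is a power of two with $L\leq L'<2L$.
Choose a uniformly random set $R$ of $p$ columns, and put
\[
G_{bc}=\frac1p\sum_{j\in R}\Omega_{bj}\Omega_{cj}\qquad(b,c\in[L]).
\]
Then $G_{bb}=1$, and orthogonality of the columns gives $\sum_cG_{bc}^2\leq L'/p\leq2L/p$.
For $b\neq c$, the entry $G_{bc}$ is the mean of $p$ signs sampled without replacement from a population of mean zero.
By Hoeffding's inequality \cite{hoeffding}, $|G_{bc}|>\eta$ has probability at most $2e^{-p\eta^2/2}\leq2L^{-2}$.
We may therefore fix $R$ so that $|G_{bc}|\leq\eta$ for all $b\neq c$.

Let $W$ be spanned by the constants and the statistics $X_a\sum_{c\in[L]}\Omega_{cj}X_c$, for $a\in[L]$ and $j\in R$.
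Given $P,Q\in\mathcal C_L$ on different trees, take $a,b$ from Lemma~\ref{lem:gap} and put $\varphi=X_a\sum_cG_{bc}X_c\in W$.
By \eqref{eq:rows},
\[
|\varphi(P)-\varphi(Q)|=\Big|\sum_cG_{bc}(C_{ac}-C'_{ac})\Big|\geq\gamma-4\eta=\frac\gamma2.
\]
Also
\[
\sigma_P(\varphi)^2\leq k\sum_{c,e}G_{bc}C_{ce}G_{be}\leq\frac{6kL}{p},
\]
and the same holds for $Q$.
These bounds give the lemma.
\end{proof}

The three claims of Theorem~\ref{thm:length} are now obtained as follows:
\begin{itemize}
\item[(i)] the pair $P,Q$ in Lemma~\ref{lem:bessel} gives $N(W)\geq4L(L-3)/(k^2d)$;
\item[(ii)] the statistic $X_aX_b$ supplied by Lemma~\ref{lem:gap} has variance at most $k$, so $N(W_2)\leq4k/\gamma^2$;
\item[(iii)] if $K$ is large enough and $KL\log L\leq d\leq L^2$, then $p=\lfloor(d-1)/L\rfloor$ satisfies $p\geq d/(2L)$ and the hypothesis of Lemma~\ref{lem:sketch}, which gives $N(W)\leq192\gamma^{-2}kL^2/d$.
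\end{itemize}

\end{document}
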